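# SEQUENTIAL HYPOTHESIS TESTING WITH ONE RANDOMIZED SENSOR SELECTION FOR A RANGE OF RELIABILITY LEVELS: A SHARP LOG-LOG BOUND

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Under Wald's approximation, the efficiency ranking of sensors does not depend on the required reliability. We determine, without that approximation, how well one vector of i.i.d. selection probabilities can serve all error levels in $[\delta,1/4]$ when testing two simple hypotheses. The benchmark at each level is the cheapest on-line test designed for that level. For finite networks with mirror-symmetric log-likelihood ratios, the worst-case cost ratio is $\frac1\pi\log\log\frac1\delta+O(1)$. Gaussian sensors with cost $1+\sqrt{\mathrm{SNR}}$ attain it. For general networks it is $\frac2\pi\log\log\frac1\delta+O(1)$, even if every sensor has symmetric Kullback-Leibler divergence. The $O(1)$ terms are bounded by an absolute constant. The upper bounds also cover sensor usage limits, provided these are relaxed by the same factor.

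***Index Terms***— Sequential probability ratio test, sensor selection, competitive ratio, overshoot, renewal theory.

## 1. INTRODUCTION

A fusion center that draws its sensors independently from a fixed distribution needs neither feedback nor a timetable. It can also change the reliability of a sequential probability ratio test (SPRT) [1] just by moving the thresholds. We ask how much this convenience costs.

Bai, Gupta and Huang [2] optimized such off-line selection under Wald's approximation; see also [3] and, for multiple hypotheses, Srivastava *et al.* [4]. For symmetric hypotheses, [2] ranks the sensors by efficiency, that is, Kullback-Leibler divergence per unit cost. This ranking does not involve the error probabilities. When the usage constraints are inactive, neither does the selection vector. Naghshvar and Javidi [5] found the first-order gain of on-line selection, and [6][7][8] give asymptotically optimal on-line rules for unequal costs. These asymptotic results fix the sensors and let the errors vanish, so the overshoot of the thresholds is negligible to first order. S. Li *et al.* [9] solve the usage-constrained on-line problem at one prescribed reliability, and Fischer and Ramdas [10] reduce the loss from overshoot for a single data stream. To our knowledge, no sharp bound has been given that is uniform over both the sensors and a range of reliability levels.

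We give such a bound. Suppose the required error probabilities are at most $1/4$, and their logarithms range over a factor $\Lambda$. For the Gaussian model and cost function used in [2], we exhibit a network on which the efficiency rule loses a factor of order at least $\sqrt\Lambda$. On that network every i.i.d. selection loses at least $\frac1\pi\log\Lambda-O(1)$, whatever stopping rule is used. Conversely, every mirror-symmetric network has a selection vector that loses at most $\frac1\pi\log\Lambda+O(1)$ against all on-line tests. Without mirror symmetry the sharp coefficient is $2/\pi$. The vector is a fixed point of the greedy rule of [2], applied to a new efficiency that depends on the vector itself.

Subadditivity of mean passage times, which we use repeatedly, is the tool behind Lorden's overshoot bound [11]. Logarithmic penalties for an unknown scale are familiar from restart strategies [12]. The term $\frac1\pi\log n$ also occurs in the norm of triangular truncation [13], and our Fourier estimate is of the same kind.

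## 2. MATHEMATICAL FORMULATION

There are $J$ sensors. Under $H_i$, sensor $j$ produces independent samples with density $f_i^j$, independently of the other sensors. Both Kullback-Leibler divergences of each sensor are positive and finite. Let $\ell_j$ be the log-likelihood ratio (LLR) $\log(f_1^j/f_0^j)$ of one sample, and let $Z_n$ be the sum of the first $n$ observed LLRs. Logarithms are natural. The priors are $\pi_0,\pi_1>0$, and $\mathbb E=\pi_0\mathbb E_0+\pi_1\mathbb E_1$. Without a subscript, $\pi=3.14\ldots$ The letter $C$ denotes absolute constants that may change from line to line.

As in [2], the network is *symmetric* if $D(f_1^j\|f_0^j)=D(f_0^j\|f_1^j)$ for all $j$. It is *mirror symmetric* if, for all $j$, the law of $\ell_j$ under $H_1$ equals that of $-\ell_j$ under $H_0$. Gaussian shifts have this stronger property.

A *test* consists of a selection rule, a stopping time $N\ge0$ with $\mathbb E[N]<\infty$, and a decision. All three may use past samples and independent randomization. The test *meets* $(\alpha_0,\beta_0)$ if its false alarm probability is at most $\alpha_0$ and its detection probability is at least $\beta_0$. A change of measure gives $P_1[\text{decide }H_1,\ Z_N<z]\le\alpha_0e^z$ for such a test, so

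$$P_1[Z_N\ge z]\ge\beta_0-\alpha_0e^{z},\qquad z\in\mathbb R. \tag{1}$$

Let $N_j$ count the samples from sensor $j$, and let $\boldsymbol x=(\mathbb E[N_j])_j$. Fix a norm on $\mathbb R^J$ and call $\|\boldsymbol x\|$ the *load* of the test. With measurement costs $c_j>0$, the main examples are

$$\sum_jc_j|x_j|\qquad\text{and}\qquad\max\Big\{\frac{\sum_jc_j|x_j|}{c_{\max}},\ \max_j\frac{|x_j|}{n_j}\Big\}. \tag{2}$$

The first is the expected total cost. The second is the smallest scaling of a cost budget $c_{\max}$ and usage limits $n_j$ that accommodates the test. A *$\boldsymbol p$-test* selects its sensors i.i.d. with probabilities $\boldsymbol p$. By Wald's identity its load is $\|\boldsymbol p\|\,\mathbb E[N]$.

Fix $M\ge\log4$ and $\Lambda\ge1$, and consider the requirements

$$\mathcal R=\{(\alpha_0,\beta_0):\ \alpha_0,\,1-\beta_0\in[e^{-M\Lambda},e^{-M}]\}.$$

Let $F^*(\alpha_0,\beta_0)$ be the infimum of the load over all tests meeting $(\alpha_0,\beta_0)$, and let $F_{\boldsymbol p}(\alpha_0,\beta_0)$ be the infimum over $\boldsymbol p$-tests. Our subject is the competitive ratio

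$$R(\boldsymbol p)=\sup_{(\alpha_0,\beta_0)\in\mathcal R}\frac{F_{\boldsymbol p}(\alpha_0,\beta_0)}{F^*(\alpha_0,\beta_0)}.$$

The error range $[\delta,1/4]$ corresponds to $M=\log 4$ and $\log\Lambda=\log\log\frac1\delta-\log\log4$.

## 3. SPRT WITH EXACT ERROR PROBABILITIES

We measure evidence for the true hypothesis in units of $M$. Under $H_1$ put $Y_j=\ell_j/M$, and under $H_0$ put $Y_j=-\ell_j/M$. Let $W_n=\pm Z_n/M$ be the corresponding random walk under i.i.d. selection $\boldsymbol p$. Define

$$U_i(x)=\mathbb E_i\big[\min\{n\ge0:W_n\ge x\}\big],\qquad h_j^i=1-\mathbb E_i[e^{-Y_j/2}],\qquad h^i=\sum_jp_jh_j^i.$$

We omit $i$ when the hypothesis is fixed. Since $M>1$, Jensen's inequality gives $\mathbb E_i[e^{-Y_j}]\le1$ and $h_j^i>0$. Markov's inequality gives

$$P_i[W_n\le x]\le e^{x/2}(1-h)^n,\qquad U(1)\le\sum_{n\ge0}P_i[W_n\le1]\le\frac2h. \tag{3}$$

Thus $U$ is finite. It is nondecreasing and vanishes on $(-\infty,0]$. By monotonicity and the strong Markov property,

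$$U(z+y)\le U(z)+U(y),\qquad z,y\in\mathbb R. \tag{4}$$

Wald's thresholds are $a=\log\frac{1-\beta_0}{1-\alpha_0}<0$ and $b=\log\frac{\beta_0}{\alpha_0}>0$. One initial randomization makes the resulting error probabilities exact.

**Lemma 1.** *For every $\boldsymbol p$ and $(\alpha_0,\beta_0)\in\mathcal R$, there is a $\boldsymbol p$-test meeting $(\alpha_0,\beta_0)$ that either decides at time zero or runs* SPRT$(a,b)$*, and satisfies*

$$\mathbb E_1[N]\le\beta_0U_1(b/M),\qquad\mathbb E_0[N]\le(1-\alpha_0)U_0(-a/M).$$

*Proof.* Let SPRT$(a,b)$ have stopping time $T$, false alarm probability $\alpha$ and detection probability $\beta$. Wald's inequalities $\alpha\le e^{-b}\beta$ and $1-\beta\le e^a(1-\alpha)$ imply $\beta>\alpha$. With $\lambda=(\beta_0-\alpha_0)/(\beta-\alpha)$, they also give

$$q_1:=\beta_0-\lambda\beta=\alpha_0-\lambda\alpha=\frac{\alpha_0\beta-\beta_0\alpha}{\beta-\alpha}\ge0,$$

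$$q_0:=1-\alpha_0-\lambda(1-\alpha)=\frac{(1-\beta_0)(1-\alpha)-(1-\alpha_0)(1-\beta)}{\beta-\alpha}\ge0.$$

Note that $q_0+q_1+\lambda=1$. Declare $H_i$ immediately with probability $q_i$, and otherwise run the SPRT. This attains $(\alpha_0,\beta_0)$ exactly.

Under $H_1$, a walk that exits at the lower threshold needs at least $U_1(b/M)$ further steps on average to reach the upper one. Hence $U_1(b/M)\ge\mathbb E_1[T]+(1-\beta)U_1(b/M)$, and

$$\mathbb E_1[N]=\lambda\mathbb E_1[T]\le\lambda\beta U_1(b/M)\le\beta_0U_1(b/M).$$

Exchanging the hypotheses gives the other bound. □

## 4. ONE SELECTION VECTOR FOR THE WHOLE RANGE

We value a large LLR by the time the $\boldsymbol p$-walk needs to collect the same evidence. Set $\bar U_i(x)=U_i(\min\{x,\Lambda\})$, which also satisfies (4), and define

$$w_j^i(\boldsymbol p)=\mathbb E_i[\bar U_i(Y_j);\,Y_j>1],\qquad v_j^i(\boldsymbol p)=w_j^i(\boldsymbol p)+\kappa\,\frac{h_j^i}{h^i}. \tag{5}$$

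Here $\kappa$ is an absolute constant chosen in Lemma 3. The quantity $v_j^i$ will take the place of the divergence of sensor $j$. Throughout this section, $k$ is a fixed smooth probability density supported in $[0,1]$.

### 4.1. A Lower Bound for On-Line Tests

The second term in (5) accounts for small increments, by the following estimate.

**Lemma 2.** *Suppose $E[e^{-Y}]\le1$, and let $h=1-E[e^{-Y/2}]$. Then $P[|Y|>1]\le Ch$. Moreover, if $g$ is smooth with $|g'|,|g''|\le1$, then for every $z$,*

$$\big|E[g(z+Y)-g(z);\,|Y|\le1]\big|\le Ch.$$

*Proof.* Put $\rho=1-e^{-Y/2}$, so that $E[\rho]=h$ and $E[\rho^2]\le2h$. On $\{|Y|>1\}$ we have $|\rho|\ge1/3$. Therefore $P[|Y|>1]\le18h$ and $|E[\rho;|Y|\le1]|\le7h$.

On $\{|Y|\le1\}$ we have $|Y|\le3|\rho|$ and $|Y-2\rho|\le Y^2$. On this event Taylor's formula gives $|g(z+Y)-g(z)-2g'(z)\rho|\le C\rho^2$. Take expectations. □

The next lemma compares an arbitrary test with the $\boldsymbol p$-test of Lemma 1.

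**Lemma 3.** *There is an absolute constant $\kappa>0$ such that, for every $\boldsymbol p$ and every test meeting some $(\alpha_0,\beta_0)\in\mathcal R$,*

$$\sum_j\mathbb E_1[N_j]\,v_j^1(\boldsymbol p)\ge\beta_0U_1(b/M),\qquad\sum_j\mathbb E_0[N_j]\,v_j^0(\boldsymbol p)\ge(1-\alpha_0)U_0(-a/M).$$

*Proof.* We work under $H_1$; the other case follows by exchanging the hypotheses. Let $u=U(1)$ and

$$\Phi(z)=\int\bar U(z+t)k(t)\,dt.$$

Then $\Phi$ is bounded, $\Phi\ge\bar U$, $\Phi(0)\le u$, and $\Phi(z+y)-\Phi(z)\le\bar U(y)$. For $r=1,2$,

$$\Phi^{(r)}(z)=(-1)^r\int[\bar U(z+t)-\bar U(z)]\,k^{(r)}(t)\,dt,$$

so $|\Phi'|,|\Phi''|\le Cu$. By Lemma 2, for every $z$ and $j$,

$$\mathbb E_1[\Phi(z+Y_j)]-\Phi(z)\le w_j+Cuh_j.$$

Apply this conditionally at each step of the given test and sum. Bounded convergence yields

$$\mathbb E_1[\bar U(Z_N/M)]\le u+\sum_j\mathbb E_1[N_j](w_j+Cuh_j). \tag{6}$$

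Let $\xi$ be a standard exponential variable. By (1), $P_1[Z_N\ge z]\ge\beta_0P[b-\xi\ge z]$ for all $z$. Now use the monotonicity of $\bar U$, then (4) with $b/M\le\Lambda$ and $E\lceil\xi\rceil\le2$:

$$\mathbb E_1[\bar U(Z_N/M)]\ge\beta_0E\big[\bar U((b-\xi)/M)\big]\ge\beta_0U(b/M)-2u. \tag{7}$$

It remains to absorb the additive $3u$. Repeat the summation with $\int_{-\infty}^{2z}k(t)\,dt$ in place of $\Phi(z)$. This function takes values in $[0,1]$, vanishes at $0$, and equals $1$ on $[1/2,\infty)$. Lemma 2 and (1) give

$$C\sum_j\mathbb E_1[N_j]h_j\ge P_1[Z_N\ge M/2]\ge\tfrac34-e^{-M/2}\ge\tfrac14. \tag{8}$$

Together, (6)–(8) give $\beta_0U(b/M)\le\sum_j\mathbb E_1[N_j](w_j+Cuh_j)$. Finally, $u\le2/h$ by (3). □

### 4.2. A Renewal Inequality and the Choice of the Vector

We next bound the average value of a sample drawn according to $\boldsymbol p$ itself. This is essentially the expected number of increments of the walk that lie in $[1,\Lambda]$ and exceed the sum of all their predecessors.

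**Lemma 4.** *For every $\boldsymbol p$ and $i\in\{0,1\}$,*

$$\sum_jp_jv_j^i(\boldsymbol p)\le\frac1\pi\log\Lambda+C.$$

*Proof.* All probabilities are under $H_i$. The second term in (5) contributes $\kappa$. Let $Y$ be an independent copy of an increment of $W$, and let $W_n^*=\max_{0\le m\le n}W_m$. Then

$$\sum_jp_jw_j=\sum_{n\ge0}P\big[Y>1,\ W_n^*<\min\{Y,\Lambda\}\big].$$

The part with $W_n\le1$ is at most $(2/h)P[Y>1]\le C$, by (3) and Lemma 2. For the part with $W_n>1$ and $Y>\Lambda$, regard $Y$ as increment $n+1$. The event then implies that the first passage over $\Lambda$ occurs at time $n+1$, so this part is at most $1$. What remains is at most

$$Q=\sum_{n\ge0}P[1<W_n<Y\le\Lambda].$$

Define

$$g(s)=\int_{-\infty}^s\big[\Lambda^{-1}k(2+r/\Lambda)-k(r)\big]\,dr,\qquad\Delta(s)=E[g(s-Y)]-g(s).$$

The function $g$ is smooth, takes values in $[0,1]$, equals $1$ on $[-\Lambda,0]$, and vanishes outside $[-2\Lambda,1]$. Also $|g'|,|g''|\le C$. Hence $\Delta(s)\ge P[s<Y\le\Lambda]$ for $s>1$, while $\Delta(s)\ge-Ch$ for all $s$ by Lemma 2. Using (3), we obtain for $0<t<1$

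$$\sum_nt^nP[1<W_n<Y\le\Lambda]\le C+\sum_nt^nE[\Delta(W_n)]. \tag{9}$$

Let $\varphi(\omega)=E[e^{\mathrm i\omega Y}]$ and $\hat g(\omega)=\int g(s)e^{-\mathrm i\omega s}ds$. By Fourier inversion,

$$\sum_nt^nE[\Delta(W_n)]=\frac1{2\pi}\int\hat g(\omega)\,\frac{\overline{\varphi(\omega)}-1}{1-t\varphi(\omega)}\,d\omega. \tag{10}$$

Since $\operatorname{Re}\varphi\le1$, we have $|1-t\varphi|\ge t|1-\varphi|=t|\overline\varphi-1|$. The fraction in (10) therefore has modulus at most $1/t$, whatever the law of $Y$. Letting $t\uparrow1$ in (9),

$$Q\le C+\frac1\pi\int_0^\infty|\hat g(\omega)|\,d\omega.$$

For $\omega\le1/\Lambda$, use $|\hat g|\le3\Lambda$. For $\omega>1/\Lambda$, use

$$\omega|\hat g(\omega)|\le|\hat k(\omega)|+|\hat k(\Lambda\omega)|\le\min\{1,C/\omega\}+C/(\Lambda\omega).$$

The integral is thus at most $\log\Lambda+C$. □

These lemmas give the upper bound once $\boldsymbol p$ is chosen to be optimal for its own valuation of the sensors.

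**Theorem 1.** *There is an absolute constant $C$ with the following property. For every network, prior and norm as in Section 2, and all $M\ge\log4$ and $\Lambda\ge1$, some selection vector $\boldsymbol p$ satisfies*

$$R(\boldsymbol p)\le\frac2\pi\log\Lambda+C.$$

*If the network is mirror symmetric, some $\boldsymbol p$ satisfies $R(\boldsymbol p)\le\frac1\pi\log\Lambda+C$. The tests of Lemma 1 achieve these bounds.*

*Proof.* Put $v_j(\boldsymbol p)=\max\{v_j^0(\boldsymbol p),v_j^1(\boldsymbol p)\}>0$. In the series $U_i(x)=\sum_nP_i[W_n^*<x]$, each term is a polynomial in $\boldsymbol p$. For $x\le\Lambda$ it is at most $e^{\Lambda/2}(1-\min_jh_j^i)^n$. By dominated convergence, $\boldsymbol v$ is continuous on the probability simplex.

Let $\Gamma(\boldsymbol p)$ be the set of probability vectors $\boldsymbol q$ that maximize $\boldsymbol v(\boldsymbol p)^T\boldsymbol q/\|\boldsymbol q\|$, and let $\mu>0$ be the maximum. This set is nonempty. It is convex, being defined by $\boldsymbol v(\boldsymbol p)^T\boldsymbol q-\mu\|\boldsymbol q\|\ge0$. By continuity, $\Gamma$ has a closed graph. Kakutani's theorem [14] states that a correspondence from a simplex to itself with these properties has a fixed point. Take $\boldsymbol p\in\Gamma(\boldsymbol p)$.

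Let $\boldsymbol x$ be the usage vector of any test meeting $(\alpha_0,\beta_0)\in\mathcal R$. Let $N'$ be the sample size of the $\boldsymbol p$-test of Lemma 1 for this requirement. Averaging Lemmas 1 and 3 over the prior gives $\mathbb E[N']\le\boldsymbol v(\boldsymbol p)^T\boldsymbol x$. Since $\boldsymbol p\in\Gamma(\boldsymbol p)$,

$$\|\boldsymbol p\|\,\mathbb E[N']\le\|\boldsymbol p\|\,\boldsymbol v(\boldsymbol p)^T\boldsymbol x\le\|\boldsymbol x\|\,\boldsymbol v(\boldsymbol p)^T\boldsymbol p.$$

Hence $R(\boldsymbol p)\le\boldsymbol v(\boldsymbol p)^T\boldsymbol p$. In general $v_j\le v_j^0+v_j^1$, and under mirror symmetry $v_j=v_j^0=v_j^1$. Apply Lemma 4. □

For the second norm in (2), computing $\Gamma(\boldsymbol p)$ is a fractional knapsack problem. Sensors are filled to their limits $n_j$ in decreasing order of $v_j(\boldsymbol p)/c_j$, and the result is normalized. This is the greedy rule of [2], with $v_j(\boldsymbol p)/c_j$ as the efficiency.

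## 5. WORST-CASE NETWORKS

We now show that both coefficients in Theorem 1 are optimal. In this section the load is the expected total cost, and only the requirements $\alpha_0=1-\beta_0=e^{-L}$ with $L\in[M,M\Lambda]$ are needed. We write $F^*(L)$ for the optimal cost at level $L$.

### 5.1. A Lower Bound for I.I.D. Selection

With $\ell^\pm=\max\{\pm\ell,0\}$, define

$$\gamma(\boldsymbol p)=\sum_jp_j\Big(\pi_1\mathbb E_1\sqrt{\ell_j^+}+\pi_0\mathbb E_0\sqrt{\ell_j^-}\Big).$$

**Lemma 5.** *Let $B,K>0$. Suppose that for every $L\in[M,M\Lambda]$, some $\boldsymbol p$-test has both error probabilities at most $e^{-L}$ and $\mathbb E[N]\le B(\sqrt L+KL^{1/4})$. Then*

$$B\gamma(\boldsymbol p)\ge\frac1\pi\log\Lambda-C_K,$$

*where $C_K$ depends only on $K$.*

*Proof.* We may assume $\Lambda\ge32$. Continue the i.i.d. sampling beyond time $N$. Let $T_n$ be the sum of the positive parts of the first $n$ LLRs under $H_1$, and of their negative parts under $H_0$. Put $\sigma_x=\min\{n:T_n\ge x\}$ and $V(x)=\mathbb E[\sigma_x]$.

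The increments of $T$ are nonnegative, so $P_i[\sigma_x>m+n]\le P_i[\sigma_x>m]P_i[\sigma_x>n]$. Consequently,

$$\mathbb E_i[\sigma_x^2]\le2\sum_{m,n\ge0}P_i[\sigma_x>m+n]\le2(\mathbb E_i[\sigma_x])^2.$$

For $x\in[16M,M\Lambda/2]$, take the test with $L=x+\log x$. By (1) and its counterpart under $H_0$,

$$P_i[N<\sigma_x]\le e^{-L}+e^{x-L}\le2/x.$$

The Cauchy-Schwarz inequality now gives

$$\mathbb E_i[N]\ge\mathbb E_i[\sigma_x]-\mathbb E_i[\sigma_x;N<\sigma_x]\ge(1-2/\sqrt x)\,\mathbb E_i[\sigma_x].$$

Thus $V(x)\le B(\sqrt x+C_Kx^{1/4})$ on this interval. Using monotonicity of $V$ below the interval and subadditivity above it, we get for all $x>0$

$$V(x)\le B\Big[\sqrt x+C_K\Big(x^{1/4}+\sqrt M+\frac{x}{\sqrt{M\Lambda}}\Big)\Big]. \tag{11}$$

Let $\psi_i(\theta)=1-\mathbb E_i[e^{-\theta T_1}]$ and $\psi=\pi_0\psi_0+\pi_1\psi_1$. Then

$$\int_0^\infty\theta e^{-\theta x}\,\mathbb E_i[\sigma_x]\,dx=\sum_{n\ge0}\mathbb E_i[e^{-\theta T_n}]=\frac1{\psi_i(\theta)}.$$

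By convexity and (11),

$$\frac1{\psi(\theta)}\le\frac{\pi_0}{\psi_0(\theta)}+\frac{\pi_1}{\psi_1(\theta)}\le\frac{B\sqrt\pi}{2\sqrt\theta}\,(1+\eta(\theta)),$$

where $\eta(\theta)=C_K[\theta^{1/4}+(M\theta)^{1/2}+(M\Lambda\theta)^{-1/2}]$. We use $1/(1+\eta)\ge1-\eta$ and the identity $\int_0^\infty(1-e^{-\theta y})\theta^{-3/2}d\theta=2\sqrt{\pi y}$ to obtain

$$2\sqrt\pi\,\gamma(\boldsymbol p)=\int_0^\infty\frac{\psi(\theta)}{\theta^{3/2}}\,d\theta\ge\frac2{B\sqrt\pi}\int_{1/(M\Lambda)}^{1/M}\frac{1-\eta(\theta)}\theta\,d\theta\ge\frac{2(\log\Lambda-C_K)}{B\sqrt\pi}.$$

This is the claim. □

### 5.2. Two Extremal Examples

**Theorem 2.** *There is an absolute constant $C$ such that the following hold for all $M\ge\log4$ and $\Lambda\ge1$, with expected total cost as the load.*

1. *Let $J=\lceil3M\Lambda\rceil$. Let sensor $j$ observe $\mathcal N(0,1)$ under $H_0$ and $\mathcal N(\sqrt{2j},1)$ under $H_1$, at cost $c_j=1+\sqrt{\mathrm{SNR}_j}=1+\sqrt{2j}$. Then, for every prior and every $\boldsymbol p$,*
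$$R(\boldsymbol p)\ge\frac1\pi\log\Lambda-C.$$
2. *There is a finite symmetric network, depending on $M$ and $\Lambda$, such that for equal priors and every $\boldsymbol p$,*
$$R(\boldsymbol p)\ge\frac2\pi\log\Lambda-C.$$

*Proof of part 1.* Here $\ell_j\sim\mathcal N(\pm j,2j)$. Given $L$, use only sensor $j=\lceil L+L^{3/4}\rceil\le3L$, with the SPRT whose thresholds are $\pm L$. Both errors are at most $e^{-L}$. For $n\ge1$, the Gaussian tail bound gives

$$P_i[N>n]\le\exp\Big(-\frac{(nj-L)^2}{4nj}\Big)\le e^{-n\sqrt L/12}.$$

Hence $\mathbb E[N]\le1+12/\sqrt L$, and $F^*(L)\le\sqrt2(\sqrt L+KL^{1/4})$ for an absolute $K$. For any $R'>R(\boldsymbol p)$, Lemma 5 therefore applies with $B=\sqrt2R'/\boldsymbol c^T\boldsymbol p$.

Next, $\mathbb E_1[\ell_j^-]=\mathbb E_0[e^{\ell_j}\ell_j^-]\le1/e$. Jensen's inequality gives

$$\mathbb E_1\sqrt{\ell_j^+}\le\sqrt{j+1/e}\le c_j/\sqrt2.$$

By mirror symmetry, $\gamma(\boldsymbol p)\le\boldsymbol c^T\boldsymbol p/\sqrt2$. Thus $R'\ge B\gamma(\boldsymbol p)\ge\frac1\pi\log\Lambda-C$.

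*Proof of part 2.* For $m=3,\ldots,\lceil M\Lambda\rceil+2$ we construct sensors $(m,+)$ and $(m,-)$, each of cost $1+\sqrt m/2$. Sensor $(m,-)$ is sensor $(m,+)$ with the hypotheses exchanged.

Sensor $(m,+)$ returns two independent bits. The first equals $1$ with probability $1/2$ under $H_1$ and $e^{-m}/2$ under $H_0$. Its LLR is $m$ at $1$ and lies in $(-\log2,0)$ at $0$. For this bit,

$$0<D(f_1\|f_0)-D(f_0\|f_1)\le m,\qquad\mathbb E_1\sqrt{\ell^+}+\mathbb E_0\sqrt{\ell^-}\le\frac{\sqrt m}2+\sqrt{\log2}. \tag{12}$$

The second bit serves only to equalize the divergences. It equals $1$ with probability $\varepsilon\le1/2$ under $H_0$ and $\varepsilon e^{-y}$ under $H_1$, where $y\ge0$. Its LLR is $-y$ at $1$ and lies in $[0,2\varepsilon]$ at $0$. For this bit, $D(f_0\|f_1)-D(f_1\|f_0)$ is continuous in $y$, vanishes at $y=0$, and is at least $\varepsilon y-4\varepsilon$. Hence some $y\le(m+2)/\varepsilon$ makes the sensor symmetric.

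Adding this bit increases the sum of expectations in (12) by at most $\sqrt{2\varepsilon}+\sqrt{\varepsilon(m+2)}$. Choose $\varepsilon$ so that this is below $1-\sqrt{\log2}$. With equal priors, $\gamma(\boldsymbol p)\le\boldsymbol c^T\boldsymbol p/2$ then holds for every $\boldsymbol p$.

Given $L$, put $m=\lceil L\rceil+2\ge4$. Consider an on-line test that reads only first bits and repeats the following round independently.

- Guess the hypothesis from $O(\log m)$ samples of sensor $(3,+)$. By Hoeffding's inequality, both errors of the guess can be made at most $m^{-2}$.
- Query $(m,+)$ if the guess is $H_1$, and $(m,-)$ otherwise, at most $m$ times. As soon as a $1$ appears, stop and declare the guess.

Under either hypothesis, a round ends the test with probability at least $(1-m^{-2})(1-2^{-m})\ge1-2m^{-2}$. It ends the test wrongly with probability at most $m^{-2}\cdot me^{-m}/2$. Both errors are therefore at most $e^{-L}$. Multiplying the expected cost of a round by the expected number of rounds gives

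$$F^*(L)\le\frac{C\log m+(2+1/m)(1+\sqrt m/2)}{1-2m^{-2}}\le\sqrt L+KL^{1/4}$$

for an absolute $K$. For $R'>R(\boldsymbol p)$, apply Lemma 5 with $B=R'/\boldsymbol c^T\boldsymbol p$. It gives $R'/2\ge B\gamma(\boldsymbol p)\ge\frac1\pi\log\Lambda-C$. □

Two other strategies can be evaluated on the Gaussian network. Without usage limits, the rule of [2] uses only sensor $J$, because the efficiency $j/(1+\sqrt{2j})$ increases with $j$. At level $L=M$, any valid test takes a sample with probability at least $1/2$. The rule thus costs at least $\sqrt{6M\Lambda}/2$, whereas $F^*(M)\le C\sqrt M$. Its ratio is at least $\sqrt\Lambda/C$.

In contrast, consider querying sensor $\min\{2^n,J\}$ at time $n$, with thresholds $\pm L$. The queries up to and including the first with index at least $2L$ cost $O(\sqrt L)$. From then on $P_i[N>n]\le e^{-I_n/16}$, where $I_n$ is the sum of the first $n$ indices, and the next query costs at most $1+2\sqrt{I_n}$. The remaining expected cost is therefore $O(1)$. So this one deterministic schedule costs $O(\sqrt L)$ at every level, while the proof of part 1 shows that every i.i.d. selection costs $\Omega(\sqrt L\log\Lambda)$ at some level when $\Lambda$ is large.

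## 6. CONCLUDING REMARKS

For error probabilities at most $1/4$, Theorems 1 and 2 determine the worst-case value of $\inf_{\boldsymbol p}R(\boldsymbol p)$ up to an additive absolute constant. It is $\frac1\pi\log\Lambda$ for Gaussian-shift and for mirror-symmetric networks, and $\frac2\pi\log\Lambda$ for symmetric and for general networks. A redefinition of efficiency thus lowers the loss of a reliability-independent i.i.d. selection to a logarithm, and no redefinition lowers it further. We have not optimized the additive constant, which may dominate at practical error levels. The vector in Theorem 1 comes from a fixed-point argument, and whether it can be computed efficiently remains open.
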